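\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond $1-1/e$:\\ Optimal Submodular Maximization over Curved Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Monotone DR-submodular functions can be maximized within a factor $1-1/e$ over any down-closed convex set. The matching hardness results all use polytopes. We show that curved constraints have different and much higher thresholds. Specifically,
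i) over the nonnegative part of the Euclidean ball, the optimal ratio is exactly $\sqrt2-\frac12\approx0.914$;
ii) over the $\ell_p$ ball with $1\le p\le2$ it is exactly $1-\sup_{k\ge2}(1-k^{-1/p})^k$, where $k$ is real, and for $p>2$ it is $1-\Theta(1/p)$; the same holds for the class of all $p$-convex sets;
iii) for a class of constraints closed under merging variables, polynomially many queries can beat $1-1/e$ if and only if the class does not approximate simplices of every dimension;
iv) for non-monotone DR-submodular functions over $p$-convex sets with $p\ge1.3$, the optimal ratio is $1/2$, as in the unconstrained problem.
The algorithms for i), ii) and iv) are deterministic and come within $\epsilon$ of the stated ratios in time polynomial in the dimension and $1/\epsilon$. The hardness results are unconditional exponential query bounds.
\end{abstract}

\section{Introduction}

\citet{bian2017} proposed submodular continuous functions as a class of non-convex objectives that can be optimized with guarantees. Their Frank--Wolfe variant gives a $(1-1/e)$-approximation for a monotone DR-submodular function over an \emph{arbitrary} down-closed convex set. This ratio has since served as the benchmark for the area.

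The evidence that it is optimal comes from set functions. Bian et al.\ reduce from maximization under a cardinality constraint, so their hard feasible set is a polytope. A continuous problem can also have constraints with no combinatorial counterpart, the simplest being an energy budget $\sum_i x_i^2\le1$. Is $1-1/e$ a limit of continuous submodular maximization, or a limit of the constraints inherited from the discrete theory? If the latter, what is the right constant for a ball?

We answer both questions. For $1\le p\le2$ define
\begin{equation}\label{eq:alpha}
\alpha_p=1-\sup_{0<u\le1/2}\bigl(1-u^{1/p}\bigr)^{1/u}.
\end{equation}
We prove that $\alpha_p$ is the approximation threshold for the $\ell_p$ ball. It equals $1-1/e$ at $p=1$, is strictly larger for every $p>1$, and equals $\sqrt2-\frac12$ at $p=2$ (Table~\ref{tab:values}). No curvature assumption is made on the objective, and no smoothness constant enters the bounds.

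\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$p$ & $1$ & $1.1$ & $1.25$ & $1.5$ & $2$ & $>2$\\
\midrule
Previous guarantee & $0.632$ & $0.632$ & $0.632$ & $0.632$ & $0.632$ & $0.632$\\
Optimal ratio & $0.632$ & $0.730$ & $0.798$ & $0.859$ & $0.914$ & $1-\Theta(1/p)$\\
\bottomrule
\end{tabular}
\caption{Monotone DR-submodular maximization over the $\ell_p$ ball.}\label{tab:values}
\end{table}

Frank--Wolfe returns the \emph{mean} of several feasible points. A Euclidean ball also contains their coordinate-wise \emph{root mean square}, which can be much larger. Our main structural result, stated in Section~\ref{sec:char}, is a sharp comparison between the value of this point and the average value of the original points. Section~\ref{sec:mono} turns it into an algorithm, gives the matching hardness, and identifies the classes of constraints for which $1-1/e$ is optimal. Section~\ref{sec:nonmono} treats non-monotone objectives, and Section~\ref{sec:ex} lists examples. Proofs are in the appendix.

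\section{Background and related work}

\paragraph{Submodular maximization.}
For monotone set functions under a cardinality constraint, $1-1/e$ is attainable and optimal \citep{nwf1978,nw1978}. The continuous greedy algorithm \citep{ccpv2011} and the method of \citet{bian2017} carry this ratio to convex constraints. \citet{fk2020} obtain it without the DR property under one linear constraint. For non-monotone functions on a box the threshold is $1/2$ \citep{fmv2011,bfns2015,nrw2020}. For non-monotone DR-submodular functions over general down-closed sets, \citet{chen2027} characterize the threshold as a constant $\chi$, with $0.4641<\chi<0.4705$ by \citet{ad2026} and \citet{al2026}.

\paragraph{Guarantees that depend on the constraint.}
Earlier improvements apply to sets that fill a large part of the cube. \citet{fns2011} run measured continuous greedy beyond time one on dense polytopes. In this way one gets $1-(1-c)^{1/c}$ under a cardinality bound $cn$, which is tight when $1/c$ is an integer \citep{fss2025}. \citet{al2026} obtain $1/2$ in the non-monotone case when the set contains the center of the cube. The ball is not large in this sense: it contains the unit vectors, but it meets the diagonal only up to $n^{-1/2}\one$. Roundness is known to improve the convergence \emph{rate} of Frank--Wolfe in convex optimization \citep{gh2015}. Thresholds that depend on $p$ are known for quadratic forms over $\ell_p$ balls \citep{kns2010}.

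\paragraph{Techniques we build on.}
Our main inequality is a moment version of the correlation gap \citep{ccpv2011,adsy2012}. Replacing each coordinate by a distribution is due to \citet{bach2019}, who used it for minimization. Optimizing through affine upper bounds goes back to \citet{nw1981} and is central to the framework of \citet{pa2024}. The simplest case of our path construction is an analogue of measured continuous greedy. Our hard instances use the symmetry-gap method \citep{fmv2011,vondrak2013}, with a first-order balance condition as in \citet{chen2027}. Section~\ref{sec:nonmono} adapts the ordered double greedy comparison of \citet{al2026}. The notion of $p$-convexity comes from Banach lattices \citep{lt1979}.

We know of no earlier constant ratio above $1-1/e$ for general monotone DR-submodular functions over any $\ell_p$ ball with $p<\infty$.

\paragraph{Notation.}
Inequalities, powers, the positive part $(\cdot)_+$, the maximum $\vee$ and the minimum $\wedge$ act coordinate-wise on vectors. We write $B_p^n=\{x\in\R_+^n:\|x\|_p\le1\}$. For a nonnegative random vector $o$, let
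\[
\psi_i(t)=\E(o_i-t)_+,\qquad \psi(x)=(\psi_i(x_i))_{i\le n}.
\]
Each $\psi_i$ is convex, nonincreasing and $1$-Lipschitz, and $\E(o\vee x)=x+\psi(x)$.

\section{Curved constraints and a moment inequality}\label{sec:char}

We maximize $f$ over a compact, convex, down-closed set $\cP\subseteq\R_+^n$ with nonempty interior, and write $\OPT$ for the optimal value. The function $f$ is defined on the smallest box $\X$ containing $\cP$. After rescaling, $\X=[0,1]^n$ and $\cP$ contains the unit vectors.

Throughout, $f$ is nonnegative, continuously differentiable and \emph{DR-submodular}: $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is therefore concave on every segment with comparable endpoints. It is \emph{monotone} if $\nabla f\ge0$. A query at $x$ returns $f(x)$ and $\nabla f(x)$.

\begin{definition}[$p$-convex sets]
For $p\ge1$, the set $\cP$ is \emph{$p$-convex} if $\cC=\{x^p:x\in\cP\}$ is convex. Such a set is given to an algorithm by a separation oracle for $\cC$.
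\end{definition}

The ball $B_p^n$ and the cube are $p$-convex, and $1$-convexity is ordinary convexity. If $o$ is a random point of a $p$-convex set, then $(\E o^p)^{1/p}$ is feasible. The next theorem shows that this point is also good.

\begin{theorem}[Moment inequality]\label{thm:moment}
Let $1\le p\le2$ and let $f$ be monotone. For every random $o\in\X$, with arbitrary dependence between its coordinates,
\[
f\bigl((\E o^p)^{1/p}\bigr)\ \ge\ \alpha_p\,\E f(o)+(1-\alpha_p)f(0).
\]
Moreover, $\alpha_2=\sqrt2-\frac12$.
\end{theorem}

For $p=2$, equality holds when $f(x)=x_1+x_2-x_1x_2$ and $o$ is uniform on $\{(1,0),(0,1)\}$.

We prove the theorem by averaging upper bounds on $f$ that are \emph{separable}, meaning sums of functions of one coordinate each. The expectation of such a bound depends only on the marginals of $o$.

\begin{lemma}[Two-point bound]\label{lem:two}
Let $f$ be monotone and let $x\le c$ be points of $\X$. For every $o\in\X$,
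\[
f(o)\ \le\ h_{x,c}(o):=f(c)+\tfrac12\ip{\nabla f(c)}{(o\vee x)-c}+\tfrac12\ip{\nabla f(x)}{(o-c)_+}.
\]
\end{lemma}

For $x=c$ this is the usual bound $f(o)\le f(c)+\ip{\nabla f(c)}{(o-c)_+}$. For $x\ne c$ it also takes credit for the coordinates in which $c$ exceeds $o$.

\section{Maximizing monotone DR-submodular functions}\label{sec:mono}

We first state what cannot be done.

\begin{proposition}\label{prop:hard}
Fix $p\in[1,2]$ and $\epsilon>0$. A randomized algorithm with expected ratio $\alpha_p+\epsilon$ for monotone DR-submodular maximization over $B_p^n$ needs $e^{\Omega(n)}$ queries for infinitely many $n$. For fixed $p>2$, the same holds for the ratio $1-0.08/p$. Queries outside $B_p^n$ are allowed.
\end{proposition}

\subsection{The algorithm}

The algorithm searches over the marginal distributions of a random solution. Fix a grid size $m$. For $i\le n$ and $1\le j\le m$, let $\lambda_{ij}$ be the probability that $o_i=j/m$, with the remaining probability at $0$. The search space is the convex set
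\[
\Lambda=\Bigl\{\lambda\ge0:\ \textstyle\sum_j\lambda_{ij}\le1\ \text{for all }i,\quad \bigl(\sum_j\lambda_{ij}(j/m)^p\bigr)_{i\le n}\in\cC\Bigr\}.
\]
If $h$ is separable, its expectation $\E_\lambda h$ is an affine function of $\lambda$.

\begin{definition}[Certificate]
An \emph{$\alpha$-certificate with error $\eta$} for a function $g$ at $\lambda$ is a point $z\in\cP$ together with a separable function $h$ such that $h\ge g$ on $\X$ and $\alpha\,\E_\lambda h\le g(z)+\eta$.
\end{definition}

If $\E_\lambda h$ is nearly as large as the optimum, then $z$ is a good solution. Otherwise $h$ separates $\lambda$ from the point mass at an optimal solution. Algorithm~\ref{alg:cut} feeds these cuts to the ellipsoid method. Its first line contracts the domain slightly, which bounds the gradient.

\begin{algorithm}[h]
\caption{\textsc{MomentCut}}\label{alg:cut}
\KwIn{$f$, $\cP$, an accuracy $\epsilon\in(0,1)$, and a routine for certificates}
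$\delta\gets\epsilon/5$;\quad $m\gets\lceil n^3/\delta^2\rceil$;\quad $\phi(x):=(1-2\delta)x+\frac\delta n\one$;\quad $g:=f\circ\phi$\;
start the ellipsoid method from the smallest ball containing $[0,1]^{nm}$\;
\For{$\Theta\bigl((nm)^2\log(nm/\delta)\bigr)$ iterations}{
let $\lambda$ be the current center\;
\eIf{$\lambda\notin\Lambda$}{cut with a hyperplane separating $\lambda$ from $\Lambda$\;}{
compute a certificate $(z,h)$ for $g$ at $\lambda$ and record $\phi(z)$\;
keep the half-space $\{\lambda':\E_{\lambda'}h\ge\E_\lambda h\}$, or stop if $\E_{\lambda'}h$ is constant\;}}
return the best recorded point\;
\end{algorithm}

\begin{lemma}\label{lem:cut}
Whether or not $f$ is monotone, $|\partial_i g|\le n^2\OPT/\delta$ on $\X$. Given $\alpha$-certificates with error $\delta\,\OPT$, Algorithm~\ref{alg:cut} returns a point of $\cP$ with value at least $(\alpha-\epsilon)\OPT$.
\end{lemma}

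We find certificates along an increasing path that depends on the marginals but not on $f$. Fix constants $0<\beta<B\le1$ and put $N=B-\beta$. An \emph{admissible path to $z$} consists of nondecreasing $C^1$ curves $x:[\beta,B]\to\X$ and $c:[B,1]\to\X$ with $x(\beta)=0$, $x(B)\le c(B)$ and $c(1)=z$, such that
\begin{align}
\tau x'(\tau)&\ \ge\ \psi(x(\tau))+\frac1{2N}\int_B^1\psi(c(\sigma))\,d\sigma &&(\beta<\tau<B),\label{eq:P1}\\
2\tau c'(\tau)&\ \ge\ \frac1N\int_\beta^B\bigl[x(\sigma)+\psi(x(\sigma))\bigr]d\sigma-c(\tau) &&(B<\tau<1).\label{eq:P2}
\end{align}
When $B=1$, the requirements on a curve starting at $0$ reduce to $\tau x'\ge\psi(x)$ and $x(1)\le z$.

\begin{lemma}\label{lem:path}
Let $f$ be monotone, and suppose that there is an admissible path to $z$. Then
\[
f(z)\ge(1-\beta)\E f(o)+\beta f(0).
\]
If $|\partial_i f|\le G$ for all $i$ and the path is sampled at parameter spacing $\theta$, then two sampled points $x\le c$ satisfy $(1-\beta)\E h_{x,c}(o)\le f(z)+O(nG\theta)$.
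\end{lemma}

The main work is to construct paths that stay below the vector of moments.

\begin{lemma}\label{lem:exist}
Let $\beta=1-\alpha_p$ if $1\le p\le2$, and let $\beta=1/(ep)$ if $p>2$. There is a constant $B$, depending only on $p$, such that every random $o\in\X$ has an admissible path to $(\E o^p)^{1/p}$.
\end{lemma}

Numerically, $B=1$ suffices up to $p\approx1.93$. At $p=2$ it gives about $0.91417$, just short of $\alpha_2=0.91421\ldots$. The second curve, which uses Lemma~\ref{lem:two} with $x\ne c$, closes this gap. Theorem~\ref{thm:moment} follows from Lemmas~\ref{lem:path} and~\ref{lem:exist}, and the value of $\alpha_2$ is computed in Appendix~\ref{app:cases}.

\begin{theorem}[Approximation guarantee]\label{thm:mono}
Fix $p\ge1$. For monotone $f$ and $p$-convex $\cP$, Algorithm~\ref{alg:cut} can be implemented deterministically in time polynomial in $n$ and $1/\epsilon$, querying only feasible points, with ratio
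\[
\alpha_p-\epsilon\quad(1\le p\le2),\qquad\qquad \max\Bigl\{\sqrt2-\tfrac12,\ 1-\tfrac1{ep}\Bigr\}-\epsilon\quad(p>2).
\]
\end{theorem}

Together with Proposition~\ref{prop:hard}, this gives the thresholds in Table~\ref{tab:values}. It also separates the two function classes of \citet{bian2017}. The substitution $x\mapsto x^p$ preserves monotonicity and submodularity, though not the DR property, and it maps $B_p^n$ onto $B_1^n$. The case $p=1$ of Proposition~\ref{prop:hard} therefore implies the following.

\begin{corollary}
For monotone submodular functions without the DR property, the ratio $1-1/e+\epsilon$ over $B_p^n$ requires exponentially many queries, for every $p\ge1$ and $\epsilon>0$.
\end{corollary}

\paragraph{Time complexity.}
We count oracle calls and exact real operations, including $\exp$ and $\log$, at unit cost. The constants $\beta$ and $B$ are fixed with $p$. There are $O(n^8\epsilon^{-4}\log(n/\epsilon))$ iterations, each making $O(n^3/\epsilon^2)$ queries. We have not tried to reduce these exponents.

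\subsection{When is $1-1/e$ optimal?}

We now drop $p$-convexity. Let $v^1,\dots,v^k\ge0$ be nonzero vectors with disjoint supports. \emph{Merging} the variables of $\cP$ along these vectors gives the set $\{t\in\R_+^k:\sum_jt_jv^j\in\cP\}$. This operation covers deleting variables, rescaling them, and tying them together. The next theorem shows that simplices are the only obstacle to beating $1-1/e$.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\mathfrak K$ be a class of compact convex down-closed sets with nonempty interior that is closed under merging. For monotone DR-submodular maximization over a known member of $\mathfrak K$, exactly one of the following holds.
\begin{enumerate}
\item For every $k$ and every $\eta>0$, some $\cP\in\mathfrak K$ satisfies $B_1^k\subseteq\cP\subseteq(1+\eta)B_1^k$. In this case every constant ratio above $1-1/e$ needs exponentially many queries.
\item Some constant ratio above $1-1/e$ is attainable with polynomially many queries.
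\end{enumerate}
\end{theorem}

Unlike Theorem~\ref{thm:mono}, the second alternative bounds only the number of queries to $f$, not the running time.

\section{Maximizing non-monotone DR-submodular functions}\label{sec:nonmono}

The cube is $p$-convex for every $p$. Hence the hardness of the unconstrained problem, due to \citet{fmv2011} for set functions, applies here.

\begin{proposition}\label{prop:hard2}
For every $p\ge1$ and $\epsilon>0$, the ratio $1/2+\epsilon$ for nonnegative DR-submodular functions over $p$-convex sets requires exponentially many queries.
\end{proposition}

Over general down-closed sets the threshold $\chi$ is strictly below $1/2$. A modest amount of curvature removes this loss. We use Algorithm~\ref{alg:cut} again, with a different certificate.

\begin{lemma}\label{lem:nonmono}
Let $o\in\X$ be random, and let $z_i$ be the unique solution of $\psi_i(z_i)=z_i/2$. From $O(n)$ queries one can compute a separable $h\ge f$ with $\E h(o)\le2f(z)$. Moreover, $z\le(\E o^p)^{1/p}$ for every $p\ge1.3$.
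\end{lemma}

When $o$ is a $0/1$ vector, $z$ is the point used by \citet{al2026}. Their point depends only on $\E o$ and can be nearly twice as large, so it may leave the ball. Letting $z$ depend on the full marginals keeps it feasible. Lemmas~\ref{lem:cut} and~\ref{lem:nonmono} give the following result.

\begin{theorem}\label{thm:nonmono}
For $p\ge1.3$, nonnegative DR-submodular functions can be maximized over $p$-convex sets within $1/2-\epsilon$, deterministically and in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}

\paragraph{Time complexity.}
The number of iterations is as before. Each one solves $n$ piecewise linear equations, sorts $n$ numbers, and makes $O(n)$ queries in $\X$.

\section{Examples of curved constraints}\label{sec:ex}

The following sets are $2$-convex, and so are their intersections with each other and with boxes. Over all of them we obtain $\sqrt2-\frac12-\epsilon$ for monotone objectives and $\frac12-\epsilon$ for general ones.

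\paragraph{Energy budgets.}
Any number of constraints $\sum_ia_{ji}x_i^2\le b_j$ with $a_{ji}\ge0$ is allowed. For example, let sensor $i$ work with probability $x_i$, at an energy cost proportional to $x_i^2$. The expected coverage is then a monotone DR-submodular objective.

\paragraph{Increasing marginal costs.}
A budget $\sum_iq_i(x_i)\le b$ with increasing costs $q_i$ is $2$-convex whenever each $q_i(\sqrt t)$ is convex. This includes nonnegative combinations of powers $x_i^r$ with $r\ge2$.

\paragraph{Spectral budgets.}
Suppose that $x_i$ scales the column $a_i$ of a matrix. Bounding the operator norm by one is the condition $\sum_ix_i^2a_ia_i^\top\preceq I$, which is convex in $x^2$.

\section{Conclusion}

The barrier $1-1/e$ in continuous DR-submodular maximization is caused by simplices. Over the Euclidean ball the threshold is $\sqrt2-\frac12$, and we determined the threshold for all $1\le p\le2$. Three questions remain open: the exact monotone threshold for $p>2$, the non-monotone threshold for $1<p<1.3$, and whether a method as cheap as Frank--Wolfe attains these ratios.

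\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs of the separable bounds}

\subsection{Proof of Lemma~\ref{lem:two}}

Monotonicity and concavity along nonnegative directions give
\[
f(o)\le f(o\vee c)\le f(c)+\ip{\nabla f(c)}{(o-c)_+}.
\]
Let $y=o\vee x$. Then $x\le y\wedge c\le c$ and $y-(y\wedge c)=(o-c)_+$. Therefore
\begin{align*}
f(o)\le f(y)&\le f(y\wedge c)+\ip{\nabla f(x)}{(o-c)_+}\\
&\le f(c)-\ip{\nabla f(c)}{(c-y)_+}+\ip{\nabla f(x)}{(o-c)_+}.
\end{align*}
Average the two bounds and use $(o-c)_+-(c-y)_+=y-c$.\qed

\subsection{Proof of Lemma~\ref{lem:path}}

For $x\le c$ put
\[
H(x,c)=\E h_{x,c}(o)=f(c)+\tfrac12\ip{\nabla f(c)}{x+\psi(x)-c}+\tfrac12\ip{\nabla f(x)}{\psi(c)}.
\]
In particular $H(x,x)=f(x)+\ip{\nabla f(x)}{\psi(x)}$. Consider
\[
I=\int_\beta^BH(x(\tau),x(\tau))\,d\tau+\frac1N\int_\beta^B\!\!\int_B^1H(x(\tau),c(\sigma))\,d\sigma\,d\tau .
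\]
The total weight is $N+(1-B)=1-\beta$, so $I\ge(1-\beta)\E f(o)$ by Lemma~\ref{lem:two}.

Now collect terms in $I$. The coefficient of $\nabla f(x(\tau))$ is the right side of \eqref{eq:P1}. The coefficient of $\nabla f(c(\tau))$ is half the right side of \eqref{eq:P2}. Since $\nabla f\ge0$,
\begin{align*}
I&\le\int_\beta^B\bigl(\tau f(x(\tau))\bigr)'d\tau+\int_B^1\bigl(\tau f(c(\tau))\bigr)'d\tau\\
&=f(z)-\beta f(0)+B\bigl[f(x(B))-f(c(B))\bigr]\ \le\ f(z)-\beta f(0).
\end{align*}
This proves the first claim.

For the second, let $\pi$ equal $x$ on $[\beta,B)$ and $c$ on $[B,1]$. Let $\bar\tau$ be $\tau$ rounded down to $\beta+\theta\mathbb Z$. Every coordinate of $\pi$ and of $\nabla f\circ\pi$ is monotone in $\tau$. Hence
\[
\int_\beta^1\|\pi(\tau)-\pi(\bar\tau)\|_1\,d\tau\le n\theta,\qquad
\int_\beta^1\|\nabla f(\pi(\tau))-\nabla f(\pi(\bar\tau))\|_1\,d\tau\le2nG\theta .
\]
The vectors that multiply the gradients in $H$ have entries in $[-1,1]$ and are coordinate-wise $1$-Lipschitz in $x$ and in $c$. Rounding all parameters therefore changes $I$ by $O(nG\theta)$, and it keeps each pair of points ordered. The best sampled pair is at least as good as the weighted average.\qed

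\section{Proof of Lemma~\ref{lem:exist}}

Conditions \eqref{eq:P1} and \eqref{eq:P2} are coordinate-wise and homogeneous. A coordinate that is almost surely zero takes the zero path. So we may assume that $o\ge0$ is a scalar with $\E o^p=1$, and we must construct an admissible path to $1$. After this scaling $o$ may exceed $1$.

For $\kappa\ge0$, let $x$ solve
\begin{equation}\label{eq:flow}
\tau x'=\psi(x)+\kappa,\qquad x(\beta)=0 .
\end{equation}
This curve is nondecreasing. By separation of variables,
\begin{equation}\label{eq:time}
x(B)\le c_0\quad\text{whenever}\quad\int_0^{c_0}\frac{dt}{\psi(t)+\kappa}\ \ge\ T:=\ln\frac B\beta .
\end{equation}

\subsection{The case $p>2$}

For $t\le1-1/p$, the quantity $1-t+(o^p-1)/p$ is nonnegative and at least $o-t$. Taking expectations gives $\psi(t)\le1-t$. As $\psi$ is nonincreasing, $\psi(t)\le\max\{1-t,1/p\}$ on $[0,1]$. Thus $\int_0^1dt/\psi\ge\ln p+1=\ln(1/\beta)$. Take $B=1$, $\kappa=0$ and $c_0=1$ in \eqref{eq:time}.

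From now on $1\le p\le2$ and $\beta=1-\alpha_p$.

\subsection{Comparison with an affine function}

\begin{lemma}\label{lem:affine}
There is $u\in(0,1]$ such that $\ell_u(t)=u^{1-1/p}-ut$ has the following properties.
\begin{enumerate}
\item[(a)] $\psi\le\ell_u$ on $[\frac12,1]$.
\item[(b)] Let $c_0\le1$. Let $\omega>0$ be nondecreasing on $[0,c_0]$, with mean $\bar t=\int_0^{c_0}t\omega\big/\int_0^{c_0}\omega\ge\frac12$. Then $\int_0^{c_0}\omega\psi\le\int_0^{c_0}\omega\ell_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\tilde o=o$ if $o\ge1$. If $o<1$, set $\tilde o=1$ with probability $o^2$ and $\tilde o=0$ otherwise. Let $u=\Pr[\tilde o>0]$. Since $p\le2$, we have $\E\tilde o^p\le1$, and H\"older's inequality gives $\E\tilde o\le u^{1-1/p}$. For $t\in[0,1]$ it follows that
\[
\E(\tilde o-t)_+=\E\tilde o-ut\le\ell_u(t).
\]
Part (a) now follows from $(b-t)_+\le b^2(1-t)$, which holds for $b\in[0,1]$ and $t\in[\frac12,1]$ because $b/(1+b)\le t$.

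For (b), let $\Omega(b)=\int_0^{c_0}\omega(t)(b-t)_+\,dt$. On $(0,c_0]$ the ratio $\Omega(b)/b^2=\int_0^1(1-\theta)\omega(b\theta)\,d\theta$ is nondecreasing. On $[c_0,1]$ it is proportional to $(b-\bar t)/b^2$, which is nondecreasing because $b\le2\bar t$. So $\Omega(b)\le b^2\Omega(1)$ on $[0,1]$. Therefore
\[
\int_0^{c_0}\omega\psi=\E\Omega(o)\le\E\Omega(\tilde o)\le\int_0^{c_0}\omega\ell_u.\qedhere
\]
\end{proof}

We use (b) as follows. Suppose that $\ell\ge\ell_u$ is decreasing, that $\ell+\kappa>0$ on $[0,c_0]$, and that $\omega=(\ell+\kappa)^{-2}$ has mean at least $\frac12$. Convexity of the reciprocal gives $1/(\psi+\kappa)\ge1/(\ell+\kappa)-\omega\,(\psi-\ell)$. Hence
\begin{equation}\label{eq:compare}
\int_0^{c_0}\frac{dt}{\psi+\kappa}\ \ge\ \int_0^{c_0}\frac{dt}{\ell+\kappa}.
\end{equation}

\subsection{Two cases, and the value of $\alpha_2$}\label{app:cases}

Let $L(u)=\ln(1-\beta^u)-\frac1p\ln u$. By \eqref{eq:alpha}, $\beta$ is the least number for which $L\le0$ on $(0,\frac12]$. Put $\varphi(\xi)=\xi/(e^\xi-1)$, a decreasing convex function. Then $uL'(u)=\varphi(u\ln(1/\beta))-1/p$, so $L$ is concave as a function of $\ln u$.

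For $p=2$, try $\beta=r^2$ with $r=1-2^{-1/2}$. Then $L(\frac12)=0$ and
\[
\tfrac12L'(\tfrac12)=\frac{-r\ln r}{1-r}-\frac12>0.008 .
\]
By concavity $L\le0$ on $(0,\frac12]$, and no smaller $\beta$ works at $u=\frac12$. So $\alpha_2=1-r^2=\sqrt2-\frac12$.

\paragraph{Case 1: $L\le0$ on all of $(0,1]$.}
This case includes $p=1$, where $\beta=1/e$. Take $B=1$, $\kappa=0$ and $c_0=1$. With $u$ from Lemma~\ref{lem:affine}, let $a=1/(1-\beta^u)\ge u^{-1/p}$ and $\ell(t)=u(a-t)\ge\ell_u(t)$. A nondecreasing weight on $[0,1]$ has mean at least $\frac12$, and $\int_0^1dt/\ell=\ln(1/\beta)$. So \eqref{eq:time} and \eqref{eq:compare} give $x(1)\le1$, as required.

\paragraph{Case 2: $L>0$ somewhere in $(\frac12,1]$.}
By concavity, $L'>0$ on $(0,\frac12]$. Since $p>1$, the expression in \eqref{eq:alpha} tends to $0$ as $u\to0$, so the supremum is attained. Thus $L$ has a zero in $(0,\frac12]$, and this zero must be $\frac12$. Writing $r=\sqrt\beta$, the conditions $L(\frac12)=0$ and $L'(\frac12)>0$ read
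\begin{equation}\label{eq:r}
1-r=2^{-1/p},\qquad -r\ln r>\frac{1-r}p=-(1-r)\log_2(1-r).
\end{equation}
The equation gives $0.29<r<0.5$. For $r\in[0.31,0.5]$, the right side of the inequality exceeds $0.369$, while the left side is at most $1/e<0.368$. Therefore
\[
0.29<r<0.31,\qquad 0.5\le1/p<0.54 .
\]
The rest of the proof treats this case.

\subsection{Choice of $B$}

For $s\in[0.8,1)$ put
\[
B=s^2,\quad d=1-s,\quad N=s^2-r^2,\quad T=2\ln\frac sr,\quad J=\frac{2N}d,\quad \gamma=s+\frac{ds^2}N=1+\frac{dr^2}N .
\]
In this range,
\begin{equation}\label{eq:ranges}
N>0.54,\quad 1.89<T<2.5,\quad J>5.4,\quad 1\le\gamma<1.04,\quad 1.8\le\gamma+s\le2 .
\end{equation}
For $u\in(0,1]$ let $w=1-e^{-Tu}$. Define $y$ and $Z=Z(u)$ by the linear system
\begin{equation}\label{eq:system}
Z=\gamma(1+y)w-duy,\qquad Jy=1+s-Z-s(1+y)w .
\end{equation}
Here $du$ denotes the product of $d$ and $u$. The number $Z(u)$ will be the endpoint of our path when $\psi(t)=u(1-t)$. The solution of the system is
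\begin{equation}\label{eq:solution}
y=\frac{1+s-(\gamma+s)w}Q,\qquad 1+y=\frac{J+1+s-du}Q,\qquad Z=\frac{wR}Q,
\end{equation}
where
\[
Q=J+(\gamma+s)w-du,\qquad R=\gamma(J+1+s)-d(1+s)\frac uw+dsu .
\]
Since $u/w\le1/(1-e^{-T})<1.2$, we have $Q>5.4$ and $R>6$.

\begin{lemma}\label{lem:scalar}
There is $s\in[0.8,1)$, depending only on $p$, such that $Z(u)\le u^{1/p}$ for all $u\in(0,1]$.
\end{lemma}

\begin{proof}
We show that $\ln Z$ is concave in $\ln u$, and we choose $s$ so that $\frac1p\ln u$ is a tangent line.

\emph{Concavity.} Let $\xi=Tu$, so that $\xi<2.5$ and $u\le0.53\xi$. Let $D$ denote differentiation with respect to $\ln u$. We have $D\ln w=\varphi(\xi)$, and $\varphi$ is convex, so
\[
D^2\ln w=\xi\varphi'(\xi)\le\xi\varphi'(2.5)<-0.15\,\xi .
\]
The function $u/w=(\varphi(\xi)+\xi)/T$ is increasing and convex in $\xi$, so $D^2(u/w)\ge0$. Hence
\[
D^2\ln R\le\frac{D^2R}R\le\frac{0.2u}6\le0.02\,\xi .
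\]
Next, using $(\xi-1)e^{-\xi}\le e^{-2}$ and $\xi e^{-2\xi}\le1/(2e)$,
\begin{align*}
-D^2Q&=(\gamma+s)\xi(\xi-1)e^{-\xi}+du\le(2e^{-2}+0.106)\,\xi<0.377\,\xi,\\
(DQ)^2&=\bigl((\gamma+s)\xi e^{-\xi}-du\bigr)^2\le\max\{4\xi^2e^{-2\xi},\,0.04u^2\}<0.74\,\xi .
\end{align*}
Thus $-D^2\ln Q=-D^2Q/Q+(DQ/Q)^2<0.10\,\xi$. Adding the three bounds gives $D^2\ln Z<0$.

\emph{Value at $u=\frac12$.} Here $w=(s-r)/s$. Substitution in \eqref{eq:system}, with $\gamma=s(s-r^2)/N$, confirms that for every $s$ the solution is
\[
Z=1-r,\qquad y=\frac{2dr}{(s-r)(1+s+2r)},\qquad 1+y=\frac{(s+r)(1+s-2r)}{(s-r)(1+s+2r)} .
\]
By \eqref{eq:r}, $Z(\frac12)=2^{-1/p}$.

\emph{Slope at $u=\frac12$.} At this point
\[
J+1+s-\frac d2=\frac{(1+s)^2-4r^2}{2d}=\frac{\gamma J+ds/2}s,\qquad Q=\frac{(s-r)(1+s+2r)^2}{2d(s+r)} .
\]
Treating $w$ and $u$ as independent variables in \eqref{eq:system}, we get
\[
\frac{\partial Z}{\partial w}=\frac{(1+y)(\gamma J+ds/2)}Q=s(1+y)^2,\qquad
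\frac{\partial Z}{\partial u}=-\frac{2dr}Q=-\frac{Ny^2}r .
\]
Since $w'(\frac12)=Tr/s$, the total derivative is
\[
Z'(\tfrac12)=rT(1+y)^2-Ny^2/r .
\]
We want it to equal $\frac2p2^{-1/p}$, which is at least $2^{-1/2}>0.707$.

As $s\to1$ we have $y\to0$ and $Z'(\frac12)\to-2r\ln r$. This limit exceeds the target by \eqref{eq:r}. At $s=0.8$ we have $y=0.4r/(1.44-0.2r-2r^2)\in[0.095,0.105]$ and $rT=2r\ln(0.8/r)\le1.6/e<0.589$. Therefore
\[
Z'(\tfrac12)\le0.589\cdot1.105^2-\frac{0.54\cdot0.095^2}{0.31}<0.704,
\]
which is below the target. The intermediate value theorem provides $s$.
\end{proof}

\subsection{Construction of the path}

Fix $s$ as in Lemma~\ref{lem:scalar}, and take $u$ from Lemma~\ref{lem:affine}. For $u\le0.2$ and $t\le1$,
\[
\frac{\partial\ell_u(t)}{\partial u}\ge\Bigl(1-\frac1p\Bigr)u^{-1/p}-1\ge0.46\sqrt5-1>0 .
\]
So we may replace $u$ by $\max\{u,0.2\}$ and keep (a) and (b). With $w$, $y$ and $Z$ evaluated at this $u$, put
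\[
a=\frac1Z,\qquad \ell(t)=u(a-t),\qquad \kappa=auy,\qquad c_0=a(1+y)w,\qquad M=\frac{Bc_0}N-\kappa .
\]
Lemma~\ref{lem:scalar} gives $a\ge u^{-1/p}$, so $\ell\ge\ell_u$. Let $x$ solve \eqref{eq:flow}, and let
\[
c(\tau)=M-(M-c_0)\frac s{\sqrt\tau}\qquad(B\le\tau\le1).
\]
Then $c(B)=c_0$. By \eqref{eq:system}, $c(1)=dM+sc_0=\gamma c_0-d\kappa=aZ=1$. We check the remaining requirements in turn.

\emph{Both curves are nondecreasing.} Since $u\le1$, we have $1-w\ge r^2/s^2$ and $w\le N/s^2$. The numerator of $y$ in \eqref{eq:solution} is therefore
\[
(1+s)(1-w)-(\gamma-1)w\ge(1+s-d)\,r^2/s^2>0 .
\]
So $\kappa>0$, and $x$ is increasing. Also $y/(1+y)\le(1+s)(1-w)/J$ by \eqref{eq:solution}. Using $u\ge0.2$,
\[
\frac{N\kappa}{c_0}=\frac{Nuy}{(1+y)w}\le\frac{1-s^2}2\cdot\frac u{e^{Tu}-1}\le\frac{0.18\cdot0.2}{e^{0.378}-1}<0.08<r^2 .
\]
Hence $M-c_0=r^2c_0/N-\kappa>0$, and $c$ is increasing. From $\gamma c_0=1+d\kappa$ we get $0.96<c_0\le1$.

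\emph{The curves are ordered.} On $[0,c_0]$, the weight $(\ell+\kappa)^{-2}$ at $t=\theta c_0$ is proportional to $(1-w\theta)^{-2}$. Since $w\ge1-e^{-0.378}>0.3$, its ratio to $1+0.6\,\theta$ is increasing in $\theta$. The weight $1+0.6\,\theta$ on $[0,1]$ has mean $7/13$. So the mean of our weight is at least $\frac7{13}c_0>\frac12$. Moreover,
\[
\int_0^{c_0}\frac{dt}{\ell+\kappa}=-\frac{\ln(1-w)}u=T .
\]
Now \eqref{eq:time} and \eqref{eq:compare} give $x(B)\le c_0=c(B)$.

\emph{Condition \eqref{eq:P1}.} The curve $c$ stays in $[\frac12,1]$, where $\psi\le\ell$. Also $\int_B^1c=d^2M+2sdc_0=d(1+sc_0)$. By the second equation of \eqref{eq:system},
\[
\frac1{2N}\int_B^1\psi(c)\ \le\ \frac1{2N}\int_B^1\ell(c)=\frac uJ\bigl(a(1+s)-1-sc_0\bigr)=auy=\kappa .
\]

\emph{Condition \eqref{eq:P2}.} By \eqref{eq:flow}, $(\tau x)'=x+\psi(x)+\kappa$. Therefore
\[
\frac1N\int_\beta^B\bigl[x+\psi(x)\bigr]=\frac{Bx(B)}N-\kappa\le M .
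\]
Since $2\tau c'=M-c$, the condition holds. This completes the proof of Lemma~\ref{lem:exist}.\qed

\section{Proofs for monotone maximization}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Fix a rational $u\in(0,1)$ and a number $b\in[0,1)$, and put $\zeta=(u+(1-u)b^p)^{1/p}$. Let $\Phi$ be a nonnegative, monotone, $C^1$, DR-submodular function on $[0,1]^2$ with $\Phi(1,b)>0$ and
\begin{equation}\label{eq:balance}
(1-u)\,\partial_1\Phi(t,t)=u\,\partial_2\Phi(t,t)\qquad(0\le t\le1).
\end{equation}
We first show that every constant ratio above $\Phi(\zeta,\zeta)/\Phi(1,b)$ needs $e^{\Omega(n)}$ queries.

Fix a small $\delta>0$. For $\xi\in[0,1]^2$ let
\[
\mu=u\xi_1+(1-u)\xi_2,\qquad t=(\xi_1-\xi_2-\delta)_+,\qquad \Pi(\xi)=\bigl(\mu+(1-u)t,\ \mu-ut\bigr).
\]
The point $\Pi(\xi)$ lies on the segment from $(\mu,\mu)$ to $\xi$. It equals $(\mu,\mu)$ where $t=0$, and $\xi+(-(1-u)\delta,\,u\delta)$ where $t>0$. So $\Pi$ is continuous and preserves order. Let $\Phi_\delta=\Phi\circ\Pi$. In both regions $\nabla\Phi_\delta(\xi)=(\nabla\Phi)(\Pi(\xi))$; in the first region this is exactly \eqref{eq:balance}. Hence $\Phi_\delta$ is $C^1$, nonnegative, monotone and DR-submodular.

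Choose a concave nondecreasing $C^1$ function $\rho:\R_+\to[0,1]$ with $\min\{t,1\}-\delta\le\rho(t)\le t$. Let $un$ be an integer and put $\sigma=\zeta n^{1/p}$. For a set $S$ of $un$ coordinates, let $\xi_1$ and $\xi_2$ be the averages of $\rho(\sigma x_i)$ over $S$ and over its complement. Define
\[
f_S(x)=\Phi_\delta(\xi_1,\xi_2),\qquad f_0(x)=\Phi(\mu,\mu).
\]
Both functions are monotone and DR-submodular on $\R_+^n$. Since $\mu=\frac1n\sum_i\rho(\sigma x_i)$, the function $f_0$ does not depend on $S$.

On $B_p^n$ we have $\mu\le\sigma n^{-1/p}=\zeta$, so $f_0\le\Phi(\zeta,\zeta)$. On the other hand, the point equal to $1/\sigma$ on $S$ and to $b/\sigma$ elsewhere lies in $B_p^n$. Its $f_S$-value is $\Phi(1,b)-O(\delta)$.

Choose $S$ uniformly at random. For a fixed $x$ we have $\xi_1-\xi_2=(\xi_1-\mu)/(1-u)$. Hoeffding's inequality for sampling without replacement gives
\[
\Pr[\xi_1-\xi_2\ge\delta]\le\exp\bigl(-2u(1-u)^2\delta^2n\bigr).
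\]
Outside this event, $f_S=f_0$ in a neighborhood of $x$. Fix the random bits of an algorithm that makes $q$ queries, and run it on $f_0$. Apply a union bound to its queries and its output. Except with probability $(q+1)e^{-\Omega(n)}$, the run on $f_S$ is identical and returns value at most $\Phi(\zeta,\zeta)$. As $\Phi$ is bounded and $\delta$ is arbitrary, the claim follows.

\emph{The case $p\le2$.} Take $u\le\frac12$, $k=1/u$, $b=0$ and
\[
\Phi(\xi)=1-(1-\xi_1)(1-\xi_2)^{k-1}.
\]
Since $k\ge2$, both partial derivatives are continuous, nonnegative and nonincreasing, and \eqref{eq:balance} holds. The ratio is $1-(1-u^{1/p})^{1/u}$. Its infimum over rational $u\le\frac12$ is $\alpha_p$.

\emph{The case $p>2$.} Take $u=\frac12$ and $\Phi(\xi)=\xi_1+\xi_2-v(\xi_1)v(\xi_2)/(1-b)$. Here $v$ is a convex $C^1$ approximation of $(t-b)_+$ with $0\le v\le1-b$ and $0\le v'\le1$. This $\Phi$ is nonnegative, monotone and DR-submodular, and it satisfies \eqref{eq:balance} by symmetry. As the approximation improves, the ratio tends to $1-(1-\zeta)^2/(1-b^2)$.

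Choose $b^p=3/17$. Then $a_1=1/\zeta=1.7^{1/p}$ and $a_0=b/\zeta=0.3^{1/p}$ satisfy $a_0+a_1\le2$, $a_1-1\ge0.53/p$ and $1-a_0\le1.21/p$. Hence
\[
\frac{(1-\zeta)^2}{1-b^2}=\frac{(a_1-1)^2}{(a_1-a_0)(a_1+a_0)}\ge\frac{0.53^2}{2\,(0.53+1.21)\,p}>\frac{0.08}p .
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}

The set $\cP$ contains $0$ and $\frac1n\one$, so $\phi(\cP)\subseteq\cP$. The function $g$ is nonnegative and DR-submodular, and it is monotone if $f$ is. For $y\in\X$ we have $y/n\in\cP$, and so $f(y)\le nf(y/n)\le n\OPT$. Nonnegativity and coordinate-wise concavity give
\[
-\frac{f(y)}{1-y_i}\le\partial_if(y)\le\frac{f(y)}{y_i}.
\]
The coordinates of $\phi(x)$ lie in $[\delta/n,1-\delta]$. The gradient bound follows.

Let $o^*$ be optimal and put $y=\frac{1-2\delta}{1-\delta/n}\,o^*$. Then $\phi(o^*)=(1-\frac\delta n)y+\frac\delta n\one$. Concavity on the segments from $y$ to $\one$ and from $0$ to $o^*$ gives $g(o^*)\ge(1-2\delta)\OPT$. Rounding $o^*$ down to the grid loses at most $n^3\OPT/(\delta m)\le\delta\,\OPT$. Let $\lambda^*\in\Lambda$ describe the point mass at the rounded point.

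The set $\Lambda$ contains $[0,\frac1{nm}]^{nm}$. So $\Lambda'=(1-\delta)\lambda^*+\delta\Lambda\subseteq\Lambda$ has volume at least $(\delta/(nm))^{nm}$. For every certificate we have $h\ge g\ge0$, and therefore
\[
\E_{\lambda'}h\ge(1-\delta)(1-3\delta)\OPT\ge(1-4\delta)\OPT\qquad(\lambda'\in\Lambda').
\]
Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2nm+2)}$. Within the allotted iterations, either the algorithm stops or a cut removes a point of $\Lambda'$. Such a cut must come from a certificate, because $\Lambda'\subseteq\Lambda$. In both cases some certificate has $\E_\lambda h\ge(1-4\delta)\OPT$. Its point satisfies $f(\phi(z))=g(z)\ge(\alpha-5\delta)\OPT$.\qed

\subsection{Proof of Theorem~\ref{thm:mono}}

For $\lambda\in\Lambda$, the point $z=(\E_\lambda o^p)^{1/p}$ lies in $\cP$. The path of Lemma~\ref{lem:exist} is explicit. In each coordinate, $u$ is a finite sum, the curve $c$ has a closed form, and \eqref{eq:flow} has a piecewise affine right side with at most $m+1$ pieces.

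Sample the path at spacing $\theta=\Theta(\delta^2/n^3)$, with a small enough constant. Among the sampled pairs, choose the one that minimizes $\E_\lambda h_{x,c}$, computed for $g$. By Lemma~\ref{lem:path} and the gradient bound, this gives a $(1-\beta)$-certificate with error $\delta\,\OPT$. All sampled points lie below $z$, so all queries are feasible. Now apply Lemma~\ref{lem:cut}.

For $p>2$ we may instead use the path for exponent $2$. Its endpoint is feasible because $(\E o^2)^{1/2}\le(\E o^p)^{1/p}$.\qed

\subsection{Proof of Theorem~\ref{thm:dich}}

Suppose that the geometric condition in the first alternative holds. If $B_1^n\subseteq\cP\subseteq(1+\eta)B_1^n$, then dividing a point of $\cP$ by $1+\eta$ gives a point of $B_1^n$ and loses at most a factor $1+\eta$ in value. The hard functions of Appendix~\ref{app:hard} are defined on all of $\R_+^n$. So Proposition~\ref{prop:hard} with $p=1$ gives the lower bound.

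Now suppose that the condition fails for some $k$ and $\eta$. Put $\eta'=\eta/(1+\eta)$. We claim that for $\cP\in\mathfrak K$, the maximum of any $k$ points of $\cP$ lies in $(k-\eta')\cP$. Write this maximum as $v^1+\dots+v^k$, where the $v^j\in\cP$ have disjoint supports. If the claim fails, some linear functional is at most $1$ on $\cP$ and exceeds $k-\eta'$ on this sum. It then exceeds $1-\eta'=1/(1+\eta)$ on every $v^j$. Merging along the $v^j$ gives a set between $B_1^k$ and $(1+\eta)B_1^k$, a contradiction.

Let $o$ be a random point of $\cP$. Let independent copies of $o$ arrive in a Poisson process of rate one. Let $V_t$ be their maximum up to time $t$, with $V_t=0$ before the first arrival, and put $v(t)=\E V_t$. The maximum of $j$ points lies in $j\cP$, and in $(j-\eta')\cP$ if $j\ge k$. So
\[
v(t)\in\bigl(t-\eta'\Pr[\mathrm{Poisson}(t)\ge k]\bigr)\cP .
\]
Hence $v(t_0)\in\cP$ for some $t_0>1$ that depends only on $k$ and $\eta$. By Jensen's inequality, $v'(t)=\E\psi(V_t)\ge\psi(v(t))$. Thus $x(\tau)=v(t_0+\ln\tau)$ is an admissible path to $v(t_0)$, with $\beta=e^{-t_0}$ and $B=1$.

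Run Algorithm~\ref{alg:cut} with $\Lambda$ replaced by the set of marginals of distributions on the grid points of $\cP$. This set is convex and contains both $\lambda^*$ and $[0,\frac1{nm}]^{nm}$, which is all that the proof of Lemma~\ref{lem:cut} uses. Separating over it needs no query to $f$. Lemmas~\ref{lem:cut} and~\ref{lem:path} give the ratio $1-e^{-t_0}-\epsilon$, which exceeds $1-1/e$ for small $\epsilon$.\qed

\section{Proofs for non-monotone maximization}

\subsection{Proof of Proposition~\ref{prop:hard2}}

Repeat the construction of Appendix~\ref{app:hard} on $\cP=[0,1]^n$, with $u=\frac12$ and $\Phi(\xi)=\xi_1+\xi_2-2\xi_1\xi_2$. Let $\xi_1$ and $\xi_2$ be the plain averages of the $x_i$. As there is no composition with $\rho$, the functions $f_S$ are nonnegative and DR-submodular even though $\Phi$ is not monotone. We have $f_0\le\frac12$ everywhere, while $f_S$ has value $1-O(\delta)$ at the indicator vector of $S$.\qed

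\subsection{Proof of Lemma~\ref{lem:nonmono}}

Since $\psi_i(1)=0$, we have $z_i<1$. Put $\mu_i=\E(z_i-o_i)_+/(1-z_i)$. From $(o_i-z_i)_+\le o_i(1-z_i)$ we get $\E o_i\ge z_i/(2(1-z_i))$. Also $\E(z_i-o_i)_+=\frac32z_i-\E o_i$. Therefore
\[
0\le\mu_i\le\frac{z_i(2-3z_i)}{2(1-z_i)^2}=\frac12-\frac{(1-2z_i)^2}{2(1-z_i)^2}\le\frac12 .
\]
Order the coordinates so that $\mu_1\le\dots\le\mu_n$. Let $x^k$, $o^k$ and $y^k$ be obtained from $0$, $o$ and $\one$ by replacing the first $k$ coordinates with those of $z$. Then $x^k\le o^k\le y^k$. Concavity in coordinate $k$ and the DR property give
\[
f(o^{k-1})-f(o^k)\le(o_k-z_k)\,\partial_kf(o^k)\le(o_k-z_k)_+\,\partial_kf(x^k)-(z_k-o_k)_+\,\partial_kf(y^k).
\]
Summing over $k$ shows that for every $o\in\X$,
\[
f(o)\le h(o):=f(z)+\sum_{k=1}^n\Bigl[(o_k-z_k)_+\,\partial_kf(x^k)-(z_k-o_k)_+\,\partial_kf(y^k)\Bigr].
\]
Concavity in coordinate $k$ also gives
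\[
z_k\,\partial_kf(x^k)\le f(x^k)-f(x^{k-1}),\qquad -(1-z_k)\,\partial_kf(y^k)\le f(y^k)-f(y^{k-1}).
\]
Taking expectations in the definition of $h$, we obtain
\[
\E h(o)\le f(z)+\tfrac12\bigl(f(z)-f(0)\bigr)+\sum_{k=1}^n\mu_k\bigl(f(y^k)-f(y^{k-1})\bigr).
\]
The $\mu_k$ are nondecreasing and $f\ge0$. Summation by parts therefore bounds the last sum by $\mu_nf(z)\le\frac12f(z)$. Hence $\E h(o)\le2f(z)$.

Finally, $(t-1)_+\le c_pt^p$ for all $t\ge0$, where $c_p=(p-1)^{p-1}/p^p$. This constant decreases in $p$, and $c_{1.3}<0.496$. If $t_i=(\E o_i^p)^{1/p}$ is positive, it follows that $\psi_i(t_i)\le c_pt_i\le t_i/2$, and so $z_i\le t_i$. If $t_i=0$, then $z_i=0$.\qed

\end{document}
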